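# A Leave-One-Out Proof of Convergence with Biased Gradient Estimates for Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang (2022) showed that meta reinforcement learning (meta-RL) with the linearized score function (LSF) gradient estimate drives the expected squared gradient norm of the $N$-sample objective down to $\epsilon^2+\mathcal O(1/N)$, in a number of iterations that stays bounded as $N$ grows. We give a short, self-contained proof of this theorem. (1) Using a leave-one-out baseline, we write the true gradient, the mean of the LSF estimate and the limiting gradient as three instances of one formula. (2) We compare all three with a single Taylor bound, which needs only the mean and variance of a sample average. (3) We conclude with the usual telescoping sum. Under the same assumptions, the argument also lowers the error floor from $\mathcal O(1/N)$ to $\mathcal O(1/N^2)$.

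## 1 Introduction

Gradient-based meta-RL looks for a policy that performs well on a random task after one policy gradient (PG) step on that task (Finn et al., 2017). When the step is computed from $N$ trajectories, the gradient of the objective contains a sum of $N$ score functions, and its direct unbiased estimate can have variance of order $N$. Tang (2022) replaced this sum by an average, obtaining the biased LSF estimate, and proved that ascent along it still finds approximately stationary points.

**Motivation.** The hard step in that proof is to control the sum of scores. There, the value function is expanded to third order around the exactly adapted parameter, and each term is multiplied by the whole sum. This leads to cancellations in a triple sum and to a third-moment bound. A second bias calculation, a three-level variance decomposition and an external theorem on biased stochastic gradients complete the argument.

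**Our focus.** We prove the same theorem, for the same algorithm, by looking at one trajectory at a time. A single trajectory moves the adapted parameter by $\mathcal O(1/N)$. This cancels the factor $N$ exactly, before any approximation is made.

**Summary of this work.**

- **One formula for three gradients.** An exact identity removes the sum of scores (see Sec 3).
- **One bound for all bias terms.** The three gradients agree up to $\mathcal O(1/N)$. No multiple sums or third moments are needed (see Sec 5).
- **Performance guarantee with explicit constants.** We recover the main theorem of Tang (2022), with a smaller error floor (see Sec 5). The full proof is in Appendix A and uses only calculus and elementary probability.

## 2 Background

### 2.1 Task-based Reinforcement Learning

A task $g\sim p_{\mathcal G}$ and a policy $\pi_\theta(a|s,g)$, with $\theta\in\mathbb R^D$, determine a law $p_{\theta,g}$ on trajectories $\tau$ of horizon $H$. The return is $R(\tau,g)$, and the value function is $V_g(\theta):=\mathbb E_{\tau\sim p_{\theta,g}}[R(\tau,g)]$. The transitions do not depend on $\theta$, so the score of a trajectory is
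$$\nabla_\theta\log p_{\theta,g}(\tau)=\sum_{t=0}^{H-1}\nabla_\theta\log\pi_\theta(a_t|s_t,g).$$

We use the Euclidean norm for vectors and the operator norm for matrices, and write $\mathbb V[X]:=\mathbb E\|X-\mathbb EX\|^2$.

### 2.2 Meta Reinforcement Learning

Fix an inner step size $\eta\ge0$. For i.i.d. trajectories $\tau_1,\dots,\tau_N\sim p_{\theta,g}$, put
$$u_i:=\nabla_\theta\log p_{\theta,g}(\tau_i),\qquad \phi_i:=R(\tau_i,g)\,u_i.$$
The sampled and exact inner loop updates are
$$\theta_N':=\theta+\frac\eta N\sum_{i=1}^N\phi_i,\qquad \theta':=\theta+\eta\nabla V_g(\theta).$$
They define the $N$-sample objective and its limit,
$$F_N(\theta,g):=\mathbb E[V_g(\theta_N')],\qquad F_\infty(\theta,g):=V_g(\theta'),$$
whose gradients in $\theta$ are $J_N(\theta,g)$ and $J_\infty(\theta,g)$. For these four functions, dropping the argument $g$ means averaging over $g\sim p_{\mathcal G}$. The goal is to make $\|J_N(\theta)\|$ small.

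### 2.3 Linearized Score Function Gradient Estimate

Attach two symmetric matrices to each trajectory:
$$P_i:=\eta R(\tau_i,g)\,u_iu_i^T,\qquad Q_i:=I+\eta R(\tau_i,g)\,\nabla_\theta^2\log p_{\theta,g}(\tau_i).$$
Let $\nabla\hat V_g(x)$ be the average of $R(\tau,g)\nabla_x\log p_{x,g}(\tau)$ over $M$ fresh trajectories from $p_{x,g}$. The LSF estimate of Tang (2022) is
$$\hat J(\theta,g):=\frac1N\sum_{i=1}^N(P_i+Q_i)\,\nabla\hat V_g(\theta_N').\tag{1}$$
The same $N$ trajectories appear in the matrices and in $\theta_N'$, so the two factors are dependent.

## 3 Leave-One-Out Form of the Meta-RL Gradient

Fix $\theta$ and $g$. Give the first trajectory a weight $\lambda\in[0,1]$ in the inner loop update, and define
$$z_\lambda:=\theta+\frac\eta N\left(\lambda\phi_1+\phi_2+\dots+\phi_N\right),\qquad w_\lambda:=\mathbb E\left[\nabla V_g(z_\lambda)\,\middle|\,\tau_1\right],\qquad w_*:=\nabla V_g(\theta').$$
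Thus $z_1=\theta_N'$, while $z_0$ is independent of $\tau_1$.

**Lemma 3.1.** Suppose that the returns and the first two derivatives of $\log\pi_\theta$ are bounded (Assumption 5.1). Then
$$J_N(\theta,g)=\mathbb E\Big[P_1\int_0^1w_\lambda\,d\lambda+Q_1w_1\Big],\tag{2}$$
$$\mathbb E[\hat J(\theta,g)]=\mathbb E\big[P_1w_1+Q_1w_1\big],\tag{3}$$
$$J_\infty(\theta,g)=\mathbb E\big[P_1w_*+Q_1w_*\big].\tag{4}$$

**Derivation of the identity.** By symmetry, the sum of scores contributes $N\,\mathbb E[u_1V_g(z_1)]$ to $J_N$. Subtracting the baseline $V_g(z_0)$ does not change this expectation. The difference $V_g(z_1)-V_g(z_0)$ is an integral along the segment $z_1-z_0=\eta\phi_1/N$, and the factors $N$ and $1/N$ cancel.

**Consequence for the bias.** The three formulas use the same bounded matrices. To compare them, it is enough to show that every $w_\lambda$ is close to $w_*$.

## 4 Discussion on prior work

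**The original analysis.** The LSF estimate, the theorem and the use of $F_\infty$ as a potential are due to Tang (2022); our comparisons refer to the arXiv version. Its propositions bound the bias terms by $\mathcal O(1/\sqrt N)$. The rate $\mathcal O(1/N)$ is mentioned in its text and in the accompanying conference slides, but is not derived in the paper. Fallah et al. (2021) analyze the unbiased estimate with $F_N$ as the potential, using a smoothness constant of order $N^2$. The per-trajectory bounds that we use are standard and appear there in a similar form.

**Leave-one-out baselines.** These are well known as a way to reduce variance for multi-sample objectives (Mnih and Rezende, 2016; Tang et al., 2025). Deleting one summand and integrating a derivative across the gap is also a basic step of Stein's method (Chen et al., 2011). Our contribution is to use this device to put the three meta-RL gradients in the common form (2)–(4).

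**Second-order bias bounds.** A smooth function of an $N$-sample mean has bias $\mathcal O(1/N)$ because the linear Taylor term averages out. Hu et al. (2020) and Ganesh and Aggarwal (2026) use this classical fact in stochastic optimization.

The closest recent work is Beikmohammadi et al. (2026). They prove an $\mathcal O(1/N)$ bias bound in meta-RL in this way, along with boundedness and smoothness bounds of the form in Proposition 5.4. Their estimate takes its Hessian from an independent batch, and their guarantee concerns $J_\infty$. It therefore involves neither the dependence in (1) nor the sum of scores in $J_N$. Lemma 3.1 handles both.

**Biased stochastic gradients.** Our last step is the standard argument for smooth objectives, in the biased form given by Ajalloeian and Stich (2020). We write it out in full.

## 5 Convergence Analysis

### 5.1 Algorithm and Assumptions

> **Algorithm 1** (meta-RL with the LSF estimate; Tang, 2022).
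> Fix $\theta_1$, batch sizes $B,N,M\ge1$ and a learning rate $\alpha$. For $t=1,2,\dots$:
>
> 1. Draw i.i.d. tasks $g_1,\dots,g_B\sim p_{\mathcal G}$.
> 2. Independently for each task, compute $\hat J(\theta_t,g_k)$ from (1) with fresh trajectories.
> 3. Set $\hat J(\theta_t):=\frac1B\sum_{k=1}^B\hat J(\theta_t,g_k)$ and $\theta_{t+1}:=\theta_t+\alpha\hat J(\theta_t)$.

The following conditions hold uniformly in all arguments, with positive constants.

**Assumption 5.1.** $|R(\tau,g)|\le\bar R$, $\ \|\nabla_\theta\log\pi_\theta(a|s,g)\|\le G_1$ and $\|\nabla_\theta^2\log\pi_\theta(a|s,g)\|\le G_2$.

**Assumption 5.2.** The Hessian $\nabla^2V_g$ is $L$-Lipschitz.

Tang (2022) works with bounded rewards and bounds $\nabla\log\pi_\theta$, $\nabla^2\log\pi_\theta$ and $\nabla^3V_g$ in the entrywise $2$-norm. Those conditions imply the two above, which are in force from now on. Set
$$K_1:=\bar RHG_1,\qquad K_2:=\bar R(H^2G_1^2+HG_2),\qquad \kappa:=1+\eta K_2,$$
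$$\Gamma:=\kappa K_1,\qquad \beta:=\kappa^2K_2+\eta LK_1,\qquad b:=2\eta\beta\Gamma.$$
None of these constants depends on $B$, $N$ or $M$.

### 5.2 Performance Guarantee

The first proposition compares the three gradients. In particular, the bias of the LSF estimate relative to $J_N$ is at most $2b/N$.

**Proposition 5.3.** For every $\theta$,
$$\|J_N(\theta)-J_\infty(\theta)\|\le\frac bN,\qquad \|\mathbb E[\hat J(\theta)]-J_\infty(\theta)\|\le\frac bN.$$

The variance needs no decomposition, because $\hat J(\theta)$ averages $B$ independent bounded vectors.

**Proposition 5.4.** For every $\theta$, $\ \|J_N(\theta)\|\le\Gamma$ and $\mathbb V[\hat J(\theta)]\le\Gamma^2/B$. Moreover, $J_\infty$ is $\beta$-Lipschitz.

Together these give the guarantee.

**Theorem 5.5.** Let $\delta>0$, and run Algorithm 1 with $\alpha=\frac1\beta\min\{1,\frac{B\delta}{4\Gamma^2}\}$. For every integer
$$T\ge16\bar R\beta\max\Big\{\frac1\delta,\ \frac{4\Gamma^2}{B\delta^2}\Big\},\tag{5}$$
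we have
$$\frac1T\sum_{t=1}^T\mathbb E\|J_N(\theta_t)\|^2\le\delta+\frac{4b^2}{N^2}.$$

Taking $\delta=\epsilon^2$ gives error $\epsilon^2+\mathcal O(1/N^2)$. Taking $\delta=\epsilon^2+\mathcal O(1/N)$ gives the main theorem of Tang (2022), with the variance term $\mathcal O(1/M)+\mathcal O(1/B)+\mathcal O(1/N)$ reduced to $\mathcal O(1/B)$. We also record that theorem in its original form.

**Corollary 5.6.** Let $\epsilon>0$, let $c\ge0$ be any constant, and use the learning rate above with $\delta=\epsilon^2+c/N$. For every integer
$$T\ge T_{\mathrm{LSF}}:=2\max\Big\{\frac1{\epsilon^2+c/N},\ \frac{32\bar R\beta\Gamma^2}{\epsilon^4+c^2/N^2}\Big\},$$
we have
$$\min_{1\le t\le T}\mathbb E\|J_N(\theta_t)\|^2\le\epsilon^2+\frac cN+\frac{4b^2}{N^2}=\epsilon^2+\mathcal O(1/N).$$

## 6 Conclusion

With a leave-one-out baseline, the gradient of the $N$-sample objective has the same form as the mean of the LSF estimate. The two differ only in the weight that one trajectory receives in the inner loop update. The convergence theorem then follows from one Taylor bound and a telescoping sum, with error floor $\mathcal O(1/N^2)$.

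## Appendix A. Proof

**Useful identities and bounds.** Suppose that $p_\theta$ has score bounded by $C$, and that $h(\theta,X)$ and $\nabla_\theta h(\theta,X)$ are bounded. Then
$$\nabla_\theta\,\mathbb E_{X\sim p_\theta}[h(\theta,X)]=\mathbb E\big[h\,\nabla_\theta\log p_\theta(X)+\nabla_\theta h\big].\tag{6}$$
To see this, write the expectation at $x$ as $\mathbb E_{X\sim p_\theta}[h(x,X)\,p_x(X)/p_\theta(X)]$. The ratio is at most $e^{C\|x-\theta\|}$, so dominated convergence allows differentiation at $x=\theta$.

Applying (6) to $h=1$, to $h=R$ and to the coordinates of $\phi_1$ gives
$$\mathbb E[u_1]=0,\qquad \mathbb E[\phi_1]=\nabla V_g(\theta),\qquad \mathbb E\big[R(\tau_1,g)(u_1u_1^T+\nabla_\theta u_1)\big]=\nabla^2V_g(\theta).\tag{7}$$
Since $\|u_i\|\le HG_1$ and $\|\nabla_\theta u_i\|\le HG_2$, we have
$$\|\phi_i\|,\ \|\nabla V_g\|,\ \|\nabla\hat V_g\|\le K_1,\qquad \|\nabla^2V_g\|\le K_2,\qquad \|P_i\|+\|Q_i\|\le\kappa.\tag{8}$$
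All bounds below are uniform in $g$, so averaging over tasks commutes with differentiation and preserves them.

**Proof of Lemma 3.1.** Apply (6) to $X=(\tau_1,\dots,\tau_N)$ and $h=V_g(\theta_N')$. The score is $\sum_iu_i$, and the Jacobian of $\theta_N'$ in $\theta$ is the symmetric matrix $\frac1N\sum_iQ_i$. The trajectories are exchangeable, so
$$J_N(\theta,g)=N\,\mathbb E[u_1V_g(z_1)]+\mathbb E[Q_1\nabla V_g(z_1)].$$
Since $z_0$ is independent of $\tau_1$ and $\mathbb E[u_1]=0$, we have $\mathbb E[u_1V_g(z_0)]=0$. Using $z_\lambda=z_0+\lambda\eta\phi_1/N$ and $\eta u_1\phi_1^T=P_1$, we get
$$N\,\mathbb E[u_1V_g(z_1)]=N\,\mathbb E\big[u_1\big(V_g(z_1)-V_g(z_0)\big)\big]=\mathbb E\Big[P_1\int_0^1\nabla V_g(z_\lambda)\,d\lambda\Big].$$
The matrices $P_1$ and $Q_1$ are functions of $\tau_1$, so conditioning on $\tau_1$ gives (2).

Averaging (1) over the $M$ fresh trajectories replaces $\nabla\hat V_g$ by $\nabla V_g$. Exchangeability then gives $\mathbb E[\hat J(\theta,g)]=\mathbb E[(P_1+Q_1)\nabla V_g(z_1)]$, and conditioning on $\tau_1$ gives (3).

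Finally, the chain rule and (7) give $J_\infty(\theta,g)=(I+\eta\nabla^2V_g(\theta))\,w_*=\mathbb E[P_1+Q_1]\,w_*$, which is (4). ∎

**Proof of Proposition 5.3.** Fix $g$ and $\lambda\in[0,1]$. With $\mu:=\nabla V_g(\theta)=\mathbb E[\phi_i]$, write
$$\Delta:=z_\lambda-\theta'=\frac\eta N\Big[(\lambda\phi_1-\mu)+\sum_{i=2}^N(\phi_i-\mu)\Big].$$
Given $\tau_1$, the first term in brackets is a constant of norm at most $2K_1$. The other terms are independent and centered, each with variance at most $K_1^2$. Hence
$$\big\|\mathbb E[\Delta\mid\tau_1]\big\|\le\frac{2\eta K_1}N,\qquad \mathbb E\big[\|\Delta\|^2\mid\tau_1\big]\le\frac{\eta^2K_1^2(N+3)}{N^2}\le\frac{4\eta^2K_1^2}N.$$
By Assumption 5.2,
$$\|\nabla V_g(z_\lambda)-w_*-\nabla^2V_g(\theta')\Delta\|\le\frac L2\|\Delta\|^2.$$
The matrix $\nabla^2V_g(\theta')$ is deterministic and has norm at most $K_2$. Taking expectations given $\tau_1$ therefore yields
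$$\|w_\lambda-w_*\|\le\frac{2\eta K_1(K_2+\eta LK_1)}N\le\frac{2\eta K_1\beta}N.$$
Subtract (4) from (2) and from (3). Since $\|P_1\|+\|Q_1\|\le\kappa$, each difference has norm at most $2\eta\kappa K_1\beta/N=b/N$. Averaging over $g$ finishes the proof. ∎

**Proof of Proposition 5.4.** By (1), (2) and (8), both $\hat J(\theta,g)$ and $J_N(\theta,g)$ have norm at most $\kappa K_1=\Gamma$. Thus $\|J_N(\theta)\|\le\Gamma$, and the average $\hat J(\theta)$ of $B$ independent estimates has variance at most $\Gamma^2/B$.

In the product $J_\infty(\theta,g)=(I+\eta\nabla^2V_g(\theta))\,\nabla V_g(\theta')$, the first factor is bounded by $\kappa$ and is $\eta L$-Lipschitz. The second is bounded by $K_1$ and is $\kappa K_2$-Lipschitz, because $\theta\mapsto\theta'$ is $\kappa$-Lipschitz. The product therefore has Lipschitz constant at most $\kappa^2K_2+\eta LK_1=\beta$. ∎

**Proof of Theorem 5.5.** Let $j_t:=J_\infty(\theta_t)$ and $m_t:=\mathbb E[\hat J(\theta_t)\mid\theta_t]$. Proposition 5.4 and $\alpha\beta\le1$ give
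$$\begin{aligned}
\mathbb E[F_\infty(\theta_{t+1})\mid\theta_t]-F_\infty(\theta_t)
&\ge\alpha\langle j_t,m_t\rangle-\frac{\beta\alpha^2}2\Big(\|m_t\|^2+\frac{\Gamma^2}B\Big)\\
&\ge\frac\alpha2\Big(\|j_t\|^2-\|j_t-m_t\|^2-\frac{\alpha\beta\Gamma^2}B\Big).
\end{aligned}$$
By Proposition 5.3, $\|j_t-m_t\|\le b/N$. Take expectations and sum over $t\le T$. The left side telescopes to at most $2\bar R$, since $|F_\infty|\le\bar R$. Hence
$$\frac1T\sum_{t=1}^T\mathbb E\|j_t\|^2\le\frac{4\bar R}{\alpha T}+\frac{\alpha\beta\Gamma^2}B+\frac{b^2}{N^2}.$$
Proposition 5.3 also gives $\|J_N(\theta_t)\|^2\le2\|j_t\|^2+2b^2/N^2$, so
$$\frac1T\sum_{t=1}^T\mathbb E\|J_N(\theta_t)\|^2\le\frac{8\bar R}{\alpha T}+\frac{2\alpha\beta\Gamma^2}B+\frac{4b^2}{N^2}.$$
Condition (5) says exactly that $T\ge16\bar R/(\alpha\delta)$, so the first term is at most $\delta/2$. The second is at most $\delta/2$ by the choice of $\alpha$. ∎

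**Proof of Corollary 5.6.** If $\delta\ge\Gamma^2$, the claim holds at $t=1$ because $\|J_N\|\le\Gamma$. Otherwise, both entries of the maximum in (5) are at most $4\Gamma^2/\delta^2$. Since $\delta^2\ge\epsilon^4+c^2/N^2$, the right side of (5) is then at most $T_{\mathrm{LSF}}$. Theorem 5.5 applies, and the minimum over $t$ is at most the average. ∎
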